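\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\CL}{\mathrm{CL}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\LK}{\ensuremath{\mathbf{LK}}}
\newcommand{\LKS}{\ensuremath{\mathbf{LKS}_{\mathcal E}}}
\newcommand{\CERESs}{\ensuremath{\mathrm{CERES}_s}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\seq}{\vdash}
\newcommand{\nf}{{\downarrow}}
\newcommand{\val}[1]{\llbracket #1\rrbracket}

\title{A Direct Correctness Proof of CERES\\ for Skolemized First-Order Schemata}
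\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The method \CERESs{} of Dunchev, Leitsch, Rukhaia and Weller eliminates non-atomic cuts from recursively defined sequences of proofs. It starts from a proof schema with a skolemized end-sequent and a refutation schema for its characteristic clause set. Its main theorem states that, for each value of the parameter, the method returns a ground proof with only atomic cuts, of size polynomial in the sizes of the refutation and of the projections.

We give a short, self-contained proof of this theorem for the unchanged method. It rests on one identity: the end-sequents of the projections are exactly the characteristic clauses, each merged with the end-sequent of the schema. One induction proves the identity together with the existence of both its sides. Neither the soundness of proof schemata nor the commutation of evaluation with the extraction of clauses and projections is needed. A count of formula occurrences then gives an explicit quadratic size bound.

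\smallskip
\noindent\textbf{Keywords:} Cut-elimination, proof schemata, projections, resolution.
\end{abstract}

\section{Introduction}

Gentzen's cut-elimination theorem~\cite{Gentzen} shows that lemmas can be removed from first-order proofs. The method CERES of Baaz and Leitsch~\cite{BL00,BL06} removes them with the help of resolution. It splits a proof into a set of clauses, which comes from the ancestors of the cuts, and a set of cut-free projections, which comes from everything else. A refutation of the clauses then prescribes how to join the projections by atomic cuts.

Inductive arguments, such as the one analyzed in~\cite{Primes}, lead to infinite sequences of proofs. Dunchev, Leitsch, Rukhaia and Weller~\cite{DLRW} describe such a sequence by a \emph{proof schema} $\Psi$ and extract from it recursive descriptions $\CL(\Psi)$ and $\PR(\Psi)$ of the clauses and the projections (see also~\cite{Dunchev,Rukhaia}). Their main result~\cite[Theorem~8.1]{DLRW} says that evaluating these descriptions and a refutation schema of $\CL(\Psi)$ at a number $\alpha$ yields a proof with only atomic cuts, of size polynomial in the evaluated refutation and projections. Two assumptions belong to this statement. The refutation schema is given, having been found in an earlier phase of the method. And the end-sequent is skolemized, as required in~\cite[Sections~3 and~4]{DLRW}.

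The proof in~\cite{DLRW} is a reduction to ordinary CERES. It shows that $\Psi$ unfolds to an \LK-proof (Proposition~6.1 there) and that the characteristic term normalizes (8.1 and~8.2). Two nested inductions show that unfolding commutes with the extraction of the characteristic term (8.3), and the same is needed for the projection term (8.6). The projection lemma of~\cite{BL00} is then imported for the unfolded proof (8.7) and transferred back to the schema (8.8 and~8.9).

Schematic CERES was developed further in~\cite{LPW,CLL,LL}. Its recent forms, for which we rely on the account in~\cite{LLM}, refute a characteristic formula and aim at quantifier-free cuts and Herbrand systems. As this changes both the method and its output, our point of comparison is the proof in~\cite{DLRW}.

The observation behind this paper is that the method never uses the unfolded proof, so its correctness proof need not use it either. We compare the clauses and the projections directly with each other. At a proof link, their two recursive definitions make the same call with the same arguments. An identity between them therefore passes through the link by definition, and all the propositions listed above are replaced by the single induction of Proposition~\ref{prop:main}. The treatment of ordinary inferences in this induction, and the way the projections are joined, are ideas of Baaz and Leitsch~\cite{BL00}; we prove both parts in full. The definitions are those of~\cite{DLRW}. What we contribute is the direct argument and the explicit bound.

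Sections~\ref{sec:notation} to~\ref{sec:resolution} fix the calculus, the proof schemata and the refutations. Section~\ref{sec:ceres} defines the method and contains the two proofs.

\section{Notations and Definitions}\label{sec:notation}

The language has a sort $\omega$ of numbers and a sort $\iota$ of individuals, each with at least one constant. We identify numbers with numerals. A \emph{schematic variable} $x$ provides distinct variables $x(0),x(1),\ldots$ of sort $\iota$. Formulas are taken up to renaming of bound variables, and substitution avoids capture.

Some function and predicate symbols are \emph{defined} by primitive recursion. It is part of the setting that their defining rules form a terminating and confluent rewrite system $\Ecal$. We write $e\nf$ for the normal form of $e$, and call expressions with the same normal form \emph{$\Ecal$-equal}. Only terms and atoms are rewritten, so $\nf$ commutes with connectives and quantifiers.

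A \emph{sequent} $\Gamma\seq\Delta$ is a pair of multisets of formulas, and a \emph{clause} is a sequent of atoms. The \emph{merge} $(\Gamma\seq\Delta)\circ(\Pi\seq\Lambda)$ is $\Gamma,\Pi\seq\Delta,\Lambda$. It extends elementwise to sets of sequents:
\[
S\circ\Ccal=\{S\circ C\mid C\in\Ccal\},\qquad
\Ccal_1\circ\Ccal_2=\{C_1\circ C_2\mid C_1\in\Ccal_1,\ C_2\in\Ccal_2\}.
\]

We use \LK{} with weakening, contraction, cut and context-splitting binary rules. Thus every inference has one of the forms
\begin{equation}\label{eq:rule}
\frac{A_1\circ G_1}{B\circ G_1}
\qquad\text{or}\qquad
\frac{A_1\circ G_1\qquad A_2\circ G_2}{B\circ G_1\circ G_2}.
\end{equation}
Here $A_h$ holds the auxiliary formulas (none for a weakening), $B$ holds the principal formula (none for a cut), and the $G_h$ are the contexts. An additional unary \emph{$\Ecal$-rule} replaces an expression by an $\Ecal$-equal one. The initial sequents form a fixed set closed under substitution and normalization. The standard choice is the closure of the set of sequents $A\seq A$ with $A$ atomic. The ancestor relation is the usual reflexive and transitive one. For a set $\Pcal$ of proofs, $\ES(\Pcal)$ is the set of their end-sequents.

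The rules $\forall{:}r$ and $\exists{:}l$ are called \emph{strong}. They are the only rules with an eigenvariable condition. Hence:
\begin{itemize}
\item[(F)] An inference that is not strong stays correct under any change of its contexts, under substitution, and under normalization.
\end{itemize}
Normalization calls for one convention. In $\forall{:}l$ and $\exists{:}r$ the auxiliary formula becomes $A(t)\nf$, whereas the rule expects $(A\nf)(t\nf)$. These formulas are $\Ecal$-equal, and applying the normalized rule includes the $\Ecal$-steps between them, if any.

\begin{definition}[skolemized sequent]
A quantifier occurrence is \emph{strong} if it is a positive $\forall$ or a negative $\exists$, the antecedent counting as negative. A sequent is \emph{skolemized} if it has no strong quantifier, not even inside its defined predicates. That is, none appears however often atoms are replaced by normal forms of their instances.
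\end{definition}

This property passes to normalized instances, to subsequents, and to normalized instances of subformulas placed on the side given by their polarity.

The \emph{size} $|e|$ of an expression or proof is its number of symbol occurrences, counting $\seq$ but not punctuation. The size of a set of proofs is the sum of the sizes of its members. A proof is \emph{ground} if it has no free variables.

\section{Schematic Proofs}\label{sec:schemata}

The calculus \LKS{} has the rules above and admits \emph{proof links} as additional leaves.

\begin{definition}[proof schema]
A \emph{proof schema} $\Psi$ has proof symbols $\psi_1,\ldots,\psi_m$. Each $\psi_i$ comes with a sequent $S_i(n,\bar x)$ and with \LKS-proofs $\pi_i$ of $S_i(0,\bar x)$ and $\nu_i$ of $S_i(k+1,\bar x)$. A proof link $\psi_j(a,\bar s)$ is a leaf labeled with $S_j(a,\bar s)$. Every link in $\pi_i$ has $j>i$. Every link in $\nu_i$ has $j>i$, or else $j=i$ and $a=k$. The index $a$ is an arithmetic term: it normalizes to a numeral, in the case of $\nu_i$ after a numeral is substituted for $k$. The \emph{end-sequent} of $\Psi$ is $S(n)=S_1(n)$, which has no free variable other than $n$.
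\end{definition}

The list $\bar x$ of formal parameters may depend on $i$. These parameters and $k$ are named apart from all other variables, which evaluation treats as constants. We identify the formula occurrences of $S_i$ with the corresponding ones in the end-sequents of $\pi_i$ and $\nu_i$ and in links to $\psi_i$. The sequent to be proved for $\alpha\in\nats$ is $S(\alpha)\nf$, written simply $S(\alpha)$ in~\cite[Section~8]{DLRW}.

\section{Resolution Schemata}\label{sec:resolution}

\begin{definition}[refutation]
A clause is a \emph{resolution term}, and is its own conclusion. Let $R_1,R_2$ be resolution terms with conclusions $\Gamma\seq\Delta$ and $\Pi\seq\Lambda$, and let $P$ be an atom. Then $\res(R_1;R_2;P)$ is a resolution term with conclusion
\[
\Gamma,\Pi\setminus P\seq\Delta\setminus P,\Lambda,
\]
where $\setminus P$ deletes all copies of $P$, of which there may be none. A \emph{refutation} of a set $\Ccal$ is a resolution term with empty conclusion whose leaves are substitution instances of members of $\Ccal$.
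\end{definition}

A \emph{refutation schema}~\cite[Section~7]{DLRW} for a sequence of sets $\Ccal_\alpha$ is a recursive specification, with accompanying substitutions, that evaluates at each $\alpha$ to a refutation $R_\alpha$ of $\Ccal_\alpha$. In the notation of~\cite{DLRW}, $R_\alpha$ is $\varrho_1(n,\bar x,\bar X)\lambda\theta\nf_\alpha$. We use only this defining property, so the syntax of the specification plays no role.

\section{The CERES Method for Proof Schemata}\label{sec:ceres}

\subsection{Characteristic Terms and Projection Terms}

A \emph{configuration} $\Omega$ for $\psi_i$ is a set of formula occurrences of $S_i$. Given $\Omega$, an occurrence in $\pi_i$ or $\nu_i$ is \emph{marked} if it is an ancestor of a cut formula or of a member of $\Omega$. The sequent at a node $v$ splits as $U_v\circ M_v$, with $U_v$ unmarked and $M_v$ marked. At the root, exactly the members of $\Omega$ are marked. Cuts, $\Ecal$-inferences and inferences with a marked principal formula are called \emph{skipped}. All other inferences are \emph{kept}.

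\begin{definition}[the terms $\Theta$ and $\Xi$]\label{def:terms}
The \emph{characteristic term} $\Theta_v$ and the \emph{projection term} $\Xi_v$ are given by the following table. The premises of $v$ are $v_1$ and $v_2$, and $\Omega'$ is the set of marked occurrences of the link.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|l|l}
v & \Theta_v & \Xi_v\\ \hline
\text{initial sequent} & [M_v] & U_v\circ M_v\\
\text{link }\psi_j(a,\bar s) & \cl^{j,\Omega'}(a,\bar s) & \pr^{j,\Omega'}(a,\bar s)\\
\text{skipped, unary} & \Theta_{v_1} & \Xi_{v_1}\\
\text{skipped, binary} & \Theta_{v_1}\oplus\Theta_{v_2} & w^{U_{v_2}}(\Xi_{v_1})\oplus w^{U_{v_1}}(\Xi_{v_2})\\
\text{kept, unary rule }\rho & \Theta_{v_1} & \rho(\Xi_{v_1})\\
\text{kept, binary rule }\rho & \Theta_{v_1}\otimes\Theta_{v_2} & \Xi_{v_1}\otimes_\rho\Xi_{v_2}
\end{array}
\]
The symbol $\rho$ records the auxiliary and principal formulas of the inference, and substitution and normalization act on these too. Write $\Theta(\chi,\Omega)$ and $\Xi(\chi,\Omega)$ for the terms at the root of a proof $\chi$. The system $\Ecal$ is extended by
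\begin{align*}
\cl^{i,\Omega}(0,\bar x)&\to\Theta(\pi_i,\Omega), &
\cl^{i,\Omega}(k+1,\bar x)&\to\Theta(\nu_i,\Omega),\\
\pr^{i,\Omega}(0,\bar x)&\to\Xi(\pi_i,\Omega), &
\pr^{i,\Omega}(k+1,\bar x)&\to\Xi(\nu_i,\Omega).
\end{align*}
\end{definition}

The extended system is left-linear and has no overlaps, so normal forms are unique when they exist.

\begin{definition}[values]
A normal characteristic term $t$ denotes a set $\val{t}$ of sequents: $[M]$ denotes $\{M\}$, $\oplus$ is union, and $\otimes$ is $\circ$. A normal projection term $t$ denotes a set $\val{t}$ of proofs: a sequent denotes the singleton of its one-line proof, $\oplus$ is union, $w^U$ adds $U$ to every proof by weakenings, and $\rho$ and $\otimes_\rho$ apply the rule to every proof and to every pair of proofs, respectively. We put
\[
\CL(\Psi)\nf_\alpha=\val{\cl^{1,\emptyset}(\alpha)\nf},\qquad
\PR(\Psi)\nf_\alpha=\val{\pr^{1,\emptyset}(\alpha)\nf}.
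\]
The members of $\PR(\Psi)\nf_\alpha$ are the \emph{projections}.
\end{definition}

These finite sets are \emph{defined} if the normal forms exist, contain no symbols $\cl$ or $\pr$, and ask only for correct rule applications. This is part of what we prove next.

\subsection{Projections}

Call a proof \emph{plain} if it has no links, no cuts and no strong inferences.

\begin{proposition}\label{prop:main}
Let $\Psi$ be a proof schema with skolemized end-sequent $S(n)$, and let $\alpha\in\nats$. Then $\CL(\Psi)\nf_\alpha$ and $\PR(\Psi)\nf_\alpha$ are defined, all projections are plain, and
\[
\ES\bigl(\PR(\Psi)\nf_\alpha\bigr)=S(\alpha)\nf\circ\CL(\Psi)\nf_\alpha .
\]
\end{proposition}

\begin{proof}
A \emph{call} $(i,\gamma,\bar t,\Omega)$ selects a proof, marked according to $\Omega$, and a substitution $\eta$. They are $\pi_i$ and $\{\bar x\leftarrow\bar t\}$ if $\gamma=0$, and $\nu_i$ and $\{k\leftarrow\gamma-1,\ \bar x\leftarrow\bar t\}$ if $\gamma>0$. For a node $v$ of the selected proof put
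\[
U=(U_v\eta)\nf,\qquad \Ccal=\val{(\Theta_v\eta)\nf},\qquad \Pcal=\val{(\Xi_v\eta)\nf}.
\]
We claim, for all calls and nodes, that if $U$ is skolemized, then $\Ccal$ and $\Pcal$ are defined, the members of $\Pcal$ are plain, and
\begin{equation}\label{eq:inv}
\ES(\Pcal)=U\circ\Ccal .
\end{equation}
The proposition is the case of the root with $i=1$, $\gamma=\alpha$ and $\Omega=\emptyset$. We use lexicographic induction on $(m-i,\gamma,d)$, where $d$ is the height of the subproof ending in $v$. We write $U_h,\Ccal_h,\Pcal_h$ for the data of the premise $v_h$.

\emph{Initial sequent.} With $M=(M_v\eta)\nf$ we have $\Ccal=\{M\}$ and $\Pcal=\{U\circ M\}$.

\emph{Link $\psi_j(a,\bar s)$.} Let $\delta=(a\eta)\nf$, and consider the root of the call $(j,\delta,\bar s\eta,\Omega')$. After substitution and normalization it has the same sequent as $v$, with the same marks. By Definition~\ref{def:terms}, $\Theta_v\eta$ and $\Xi_v\eta$ rewrite to its two instantiated terms. So the claim for $v$ is the very claim for that root. Since $j>i$, or $j=i$ and $\delta=\gamma-1$, the induction hypothesis applies.

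\emph{Skipped inference.} If it is unary, then $U,\Ccal,\Pcal$ are those of the premise. If it is binary, then $U=U_1\circ U_2$, so the induction hypothesis applies to both premises. Only weakenings are added to the proofs, and
\[
\ES(\Pcal)=(U_2\circ U_1\circ\Ccal_1)\cup(U_1\circ U_2\circ\Ccal_2)
=U\circ(\Ccal_1\cup\Ccal_2)=U\circ\Ccal .
\]

\emph{Kept inference.} We treat a binary rule; for a unary one, omit everything with index $2$. The auxiliary and principal formulas are unmarked. Hence $U_h=A_h\circ G_h$ and $U=B\circ G_1\circ G_2$ as in~\eqref{eq:rule}, where $G_h$ is now the unmarked context, and everything is instantiated and normalized. As $U$ is skolemized, the inference is not strong and each $U_h$ is skolemized. The induction hypothesis gives $\ES(\Pcal_h)=A_h\circ G_h\circ\Ccal_h$. By~(F) the rule applies with any contexts $G_h\circ C_h$, where $C_h\in\Ccal_h$. The resulting proofs are plain, and
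\[
\ES(\Pcal)=B\circ(G_1\circ\Ccal_1)\circ(G_2\circ\Ccal_2)=U\circ\Ccal .\qedhere
\]
\end{proof}

\begin{example}
In the running example of~\cite{DLRW}, the second proof symbol has the end-sequent $H\seq\forall x\,(P(x)\supset P(\hat f(n,x)))$. Here $H$ is $\forall x\,(P(x)\supset P(f(x)))$ and $\hat f(\gamma,x)\nf=f^\gamma(x)$. This symbol is always called with the succedent marked, so at its root $U$ is $H\seq{}$. For the parameter $\gamma$, the set $\Ccal$ consists of tautologies and of the clauses
\[
P(t_\delta)\seq P(f(t_\delta)),\qquad t_\delta=f^\delta(x(\delta+1)),\quad \delta<\gamma .
\]
The corresponding members of $\Pcal$ prove $H,P(t_\delta)\seq P(f(t_\delta))$, as~\eqref{eq:inv} requires. All $\forall{:}r$ inferences are skipped, so the identity does not depend on their eigenvariables being distinct.
\end{example}

\begin{example}
The method itself needs a skolemized end-sequent. Take for both $\pi_1$ and $\nu_1$ the proof of $\forall x\,P(x)\seq\forall x\,P(x)$ that cuts two copies of $P(u)\seq P(u)$ and then applies $\forall{:}l$ and $\forall{:}r$. Its projection term asks for $\forall{:}r$ to be applied to $\forall x\,P(x)\seq P(u),P(u)$, which violates the eigenvariable condition.
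\end{example}

\subsection{The Atomic Cut Normal Form}

The first phase of \CERESs{} sets up the rules of Definition~\ref{def:terms} and supplies a refutation schema for the sets $\CL(\Psi)\nf_\alpha$. The theorem concerns the second phase.

\begin{definition}[evaluation of \CERESs]
Given $\alpha$, put $S=S(\alpha)\nf$ and compute $\CL(\Psi)\nf_\alpha$, $\PR(\Psi)\nf_\alpha$ and $R_\alpha$. Then transform $R_\alpha$ as follows.
\begin{enumerate}
\item Write each leaf as $C\sigma$, where $C\in\CL(\Psi)\nf_\alpha$ and $\sigma$ acts only on variables of $C$. Replace it by $\chi\sigma$, where $\chi$ is a projection with end-sequent $S\circ C$.
\item Replace each step $\res(R_1;R_2;P)$ by a cut on $P$, carrying the copies of $S$ along as context. In each premise, first contract the copies of $P$ that the step deletes into one, or introduce $P$ by weakening if there are none.
\item Contract the copies of $S$ at the root into one. Replace any remaining free variables by constants throughout the proof.
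\end{enumerate}
\end{definition}

\begin{theorem}[{\cite[Theorem~8.1]{DLRW}}, with an explicit bound]\label{thm:main}
Let $\Psi$ be a proof schema with skolemized end-sequent $S(n)$, and let a refutation schema of $\CL(\Psi)$ with values $R_\alpha$ be given. For every $\alpha\in\nats$, the evaluation of \CERESs{} yields a ground, link-free \LKS-proof $\varphi$ of $S(\alpha)\nf$ whose cuts are all atomic, and
\[
|\varphi|\le 16\,\bigl(|R_\alpha|\cdot|\PR(\Psi)\nf_\alpha|\bigr)^2 .
\]
The bound still holds with the size of the largest projection in place of $|\PR(\Psi)\nf_\alpha|$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:main}, the projection $\chi$ required in step~1 exists and is plain. Since $S$ is closed, (F) shows that $\chi\sigma$ is a plain proof of $S\circ C\sigma$. Step~2 therefore turns each subterm of $R_\alpha$ into a proof of its conclusion merged with one copy of $S$ per leaf. The conclusion of $R_\alpha$ is empty, so the contractions of step~3 lead to $S$. No strong inference occurs, so by~(F) the final substitution gives a ground proof of $S$. Its only cuts are the atomic ones from step~2.

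For the size, let $r=|R_\alpha|$, let $p\ge1$ be the size of the largest projection, and put $N=rp$. At a leaf $D=C\sigma$, the substitution replaces variables by subterms of $D$, so $|\chi\sigma|\le p\,|D|$. Hence the proofs inserted in step~1 have total size at most $N$.

Let $W$ be the merge of their end-sequents and of the atoms introduced by weakening in step~2. Each resolution step introduces its atom at most twice, so $|W|\le N+2r\le3N$. Every sequent added in steps~2 and~3 is a subsequent of $W$. These steps use at most $2r\le2N$ weakenings. They use at most $3N$ contractions and cuts, because each of these uses up a formula occurrence of $W$. Replacing variables by constants does not increase the size. Thus
\[
|\varphi|\le N+5N\cdot3N\le16N^2 .\qedhere
\]
\end{proof}

If all sizes are measured in nodes instead of symbols, the same count gives a linear bound for the standard initial sequents. A proof with $p$ nodes then has at most $2p$ formulas in its end-sequent. So $W$ has at most $4N$ formulas, and $\varphi$ has at most $N+2N+4N=7rp$ nodes.

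\section{Open Problems}

Like the original theorem, Theorem~\ref{thm:main} starts from a given refutation schema. Regularity of $\Psi$ and unsatisfiability of $\CL(\Psi)$, which we did not use, bear on whether such a schema exists. Our argument does not help to find one. In Proposition~\ref{prop:main}, the ordering of the proof symbols and the decrease of the parameter served only to make the calls well-founded. It would be interesting to see how much of the theory of the more general recursions in~\cite{CLL,LLM} can be based on an identity like~\eqref{eq:inv}, and whether this also shortens the extraction of Herbrand systems.

\end{document}
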